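# How Strong Convergence of the Implicit Iterative Method Depends on Its Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cyclic implicit scheme with summable perturbation of Ceng, Ansari, Wong, and Yao for $N$ nonexpansive self-maps of a Hilbert space with a common fixed point. We ask for which parameters $\alpha_n$, bounded away from $0$ and $1$, it converges strongly from every initial point. In separable spaces, the sets of $N$-periodic parameters that occur are exactly the $G_\delta$ sets that depend only on the ratios of the numbers $(1-\alpha_i)/\alpha_i$. For $N\ge2$, we also find a necessary and sufficient condition on a sequence $\{g_n\}\subset[0,1]$ under which changing $N$-periodic parameters by at most $g_n$ never affects this property. For nonincreasing sequences the condition is square summability. It permits changes at all indices that are cubes, but not at all indices that are squares.

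## 1. Introduction

Let $T_1,\dots,T_N$ be nonexpansive self-maps of a real Hilbert space $H$ with $C:=\bigcap_{i=1}^N\operatorname{Fix}(T_i)\neq\emptyset$. We call such a list a *family* and extend it by $T_{n+N}=T_n$. Given $A:H\to H$, the *hierarchical variational inequality* asks for $x^*\in C$ with $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$; see Yamada [1]. Its solution set is written $\mathrm{VI}(C,A)$.

Xu and Ori [2] approximated points of $C$ by the implicit process
$$x_n=\alpha_nx_{n-1}+(1-\alpha_n)T_nx_n,\qquad n\ge1. \tag{1.1}$$
Following Zeng and Yao [3], Ceng, Ansari, Wong, and Yao [4] considered the perturbed scheme
$$x_n=\alpha_nx_{n-1}+(1-\alpha_n)\big[T_n\tilde x_n-\lambda_n\mu F(T_n\tilde x_n)\big],\qquad \tilde x_n=x_n-\beta_nAx_n. \tag{1.2}$$
Here $A$ is $\alpha$-inverse-strongly monotone, $F$ is $\kappa$-Lipschitz and $\eta$-strongly monotone, $0<\mu<2\eta/\kappa^2$, and

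(i) $0<\beta_n\le\lambda_n<1$, $\beta_n\le 2\alpha$, and $\sum\lambda_n<\infty$;

(ii) $\{\alpha_n\}$ is *admissible*, that is, $0<\inf\alpha_n\le\sup\alpha_n<1$.

Assuming $\mathrm{VI}(C,A)\ne\emptyset$, they proved weak convergence to a point of $C$. They also showed that $\{x_n\}$ converges strongly to a solution exactly when $\liminf d(x_n,\mathrm{VI}(C,A))=0$ [4, Theorem 3.4]. This criterion is stated in terms of the iterates and leaves the role of $\{\alpha_n\}$ open. We call an admissible sequence $\{\alpha_n\}$ *strong* for the family if (1.2) converges strongly for every $x_0\in H$.

Failure of strong convergence for related methods goes back to Genel and Lindenstrauss [5], Baillon [6], Güler [7], and Hundal [8]; see [9–11] for later examples. Bounded regularity is a sufficient condition for strong convergence of cyclic iterations [12]. Strong convergence from all initial points survives summable errors [13], and the theory of almost-orbits transfers it between discrete and continuous dynamics [14, 15]. Since the residuals of (1.1) are square summable, stability under summable errors allows square summable changes of $\{\alpha_n\}$. To our knowledge, no earlier work determines the possible sets of strong parameters or the exact size of the changes that they tolerate.

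In this paper we answer both questions for $N$-periodic parameters. Theorem 3.1 describes all sets of strong $N$-periodic parameters in separable spaces. For example, two mappings can give strong convergence exactly when a certain ratio of the parameters is irrational. Theorem 3.4 characterizes, for $N\ge2$, the bounds $|\alpha_n'-\alpha_n|\le g_n$ that are harmless for every family. The sequence $\{g_n\}\subset[0,1]$ is arbitrary, and the resulting condition is strictly weaker than square summability.

## 2. Preliminaries

Put $B_n=I-T_n$. Nonexpansiveness of $T_n$ is equivalent to
$$\langle B_nx-B_ny,x-y\rangle\ge\tfrac12\|B_nx-B_ny\|^2,\qquad x,y\in H. \tag{2.1}$$
Writing $v-y=(\xi-y)+(v-\xi)$, we deduce
$$\langle B_n\xi-B_ny,v-y\rangle\ge-\tfrac12\|\xi-v\|^2,\qquad \xi,v,y\in H. \tag{2.2}$$
With $c_n=(1-\alpha_n)/\alpha_n$, the process (1.1) becomes
$$y_n+c_nB_ny_n=y_{n-1}. \tag{2.3}$$
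Its solutions are called *$c$-orbits*. Admissibility means that $c_n\in[1/K,K]$ for some $K\ge1$.

In both (1.2) and (2.3), each of two consecutive terms determines the other; for the forward direction see [4, Section 3]. Hence a solution passes through any given point at any given time. We will often use that a sequence or curve converges strongly if, for each $\varepsilon>0$, it eventually stays within $\varepsilon$ of a strongly convergent one.

We write $X\lesssim Y$ if $X\le C_0Y$ for a constant $C_0$, and $X\asymp Y$ if also $Y\lesssim X$. For a sequence $\{g_n\}$ and a finite set $J$ of indices, $g(J):=\sum_{n\in J}g_n$.

**Proposition 2.1** (Kirszbraun–Valentine, see [16]). *A nonexpansive map from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.2.** *Let $c_n,c_n'\in[1/K,K]$, let $\{x_n\}$ be a $c'$-orbit, and let $\{y_n\}$ be a $c$-orbit. Put*
$$e_n=x_n-y_n,\qquad b_n=B_ny_n,\qquad s_n=\langle B_nx_n-b_n,e_n\rangle\ge\tfrac12\|B_nx_n-b_n\|^2 .$$

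(a) *We have*
$$\|e_n\|^2-\|e_{n-1}\|^2\le-2c_n's_n-2(c_n'-c_n)\langle b_n,e_n\rangle. \tag{2.4}$$
*In particular, the distance between two $c$-orbits is nonincreasing, and $\|y_n-p\|^2+c_n\|b_n\|^2\le\|y_{n-1}-p\|^2$ for $p\in C$.*

(b) *Let $c$ be $N$-periodic and $\mathcal E=\sum_{m<n\le m'}\|b_n\|^2$. With constants depending only on $N$ and $K$,*
$$\|y_n-y_{n-N}\|^2\lesssim\frac{\mathcal E}{n-m}\quad(m+N\le n\le m'),\qquad \sum_{m+N<n\le m'}(n-m)\|b_n-b_{n-N}\|^2\lesssim\mathcal E .$$

*Proof.* For (a), insert (2.3) into $\|e_n\|^2-\|e_{n-1}\|^2\le2\langle e_n-e_{n-1},e_n\rangle$.

For (b), let $v_n=\|y_n-y_{n-N}\|$. By (2.3), $\sum_{n=m+N}^{m'}v_n^2\le N^2K^2\mathcal E$. Applying (a) to $\{y_n\}$ and its shift by $N$ gives $v_n^2+c_n\|b_n-b_{n-N}\|^2\le v_{n-1}^2$. Thus $v_n$ is nonincreasing, which proves the first estimate. Moreover, $\sum_{k<n\le m'}\|b_n-b_{n-N}\|^2\le Kv_k^2$. Summing this over $m+N\le k\le m'$ proves the second. ∎

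The next two lemmas are tools of the almost-orbit type [13–15]. The energy estimate in the second is of the kind used in [17], and under-relaxed cyclic iterations were compared with a flow in [18].

**Lemma 2.3.** *An admissible sequence is strong if and only if every $c$-orbit converges strongly.*

*Proof.* Fix $p\in C$. Scheme (1.2) reads $x_n+c_nB_nx_n=x_{n-1}+r_n$, where
$$r_n=c_n\big[T_n\tilde x_n-T_nx_n-\lambda_n\mu F(T_n\tilde x_n)\big],\qquad \|r_n\|\le C_0\lambda_n(1+\|x_n-p\|).$$
Since $(I+c_nB_n)^{-1}$ is nonexpansive, $(1-C_0\lambda_n)(1+\|x_n-p\|)\le1+\|x_{n-1}-p\|$. So if $m$ is large and a $c$-orbit satisfies $y_m=x_m$, then
$$\sup_{n\ge m}\|x_n-y_n\|\le\sum_{n>m}\|r_n\|\le 2C_0(1+\|x_m-p\|)\sum_{n>m}\lambda_n .$$
Fix either of the two sequences, which is bounded, and let $m\to\infty$. This gives both implications. ∎

Thus being strong does not depend on $A$, $F$, $\beta_n$, or $\lambda_n$, and we apply the word to $c$ as well.

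**Lemma 2.4.** *Let $c_n\in[1/K,K]$.*

(a) *Let $v:[0,\infty)\to H$ be locally Lipschitz and satisfy*
$$\dot v(t)=-\sum_{i=1}^Nc_{kN+i}B_i\xi_i(t)+r(t)\quad\text{a.e. on }[k,k+1],\quad k\ge0, \tag{2.5}$$
*where $r\in L^1(0,\infty;H)$ and $\xi_i-v,\ B_i\xi_i\in L^2(0,\infty;H)$. If $c$ is strong, then $v(t)$ converges strongly as $t\to\infty$.*

(b) *An $N$-periodic $c$ is strong if and only if every solution of $\dot u=-\sum_{i=1}^Nc_iB_iu$ converges strongly.*

*Proof.* (a) For $n=kN+i$ with $1\le i\le N$, put
$$r_n=\frac1N\int_k^{k+1}r,\qquad v_n=v_{n-1}+r_n-c_n\int_k^{k+1}B_i\xi_i,\qquad v_0=v(0).$$
Then $v_{kN}=v(k)$. The points $v_n$ and $v(t)$, $k\le t\le k+1$, lie within $\int_k^{k+1}(\|r\|+K\sum_j\|B_j\xi_j\|)$ of $v(k)$, and these bounds are square summable in $k$. Hence the numbers $d_n=\int_k^{k+1}\|\xi_i-v_n\|^2$ are summable.

Let $\{y_n\}$ be the $c$-orbit with $y_m=v_m$. By (2.2),
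$$\|v_n-y_n\|^2\le\|v_{n-1}-y_{n-1}+r_n\|^2+Kd_n .$$
Induction gives $\sup_{n\ge m}\|v_n-y_n\|\le\sum_{n>m}\|r_n\|+(K\sum_{n>m}d_n)^{1/2}$, which tends to $0$ as $m\to\infty$. So $v_n$, and hence $v(t)$, converges strongly.

(b) For $p\in C$, a solution satisfies $\frac{d}{dt}\|u-p\|^2\le-\sum_i c_i\|B_iu\|^2$. Thus $B_iu\in L^2$, and (a) applies with $v=\xi_i=u$.

Conversely, given a $c$-orbit, interpolate $v(k)=y_{kN}$ linearly and put $\xi_i=y_{kN+i}$ on $[k,k+1)$. Then (2.5) holds with $r=0$, and $\xi_i-v\in L^2$ by Lemma 2.2(a). By (2.2), the solution with $u(m)=v(m)$ satisfies $\frac d{dt}\|v-u\|^2\le\sum_ic_i\|\xi_i-v\|^2$. Integrate and let $m\to\infty$. ∎

## 3. Parameter Sets and Convergence Results

Let $\Sigma=\{w\in(0,\infty)^N:\sum_i w_i=1\}$. The *weight* of an $N$-periodic parameter sequence is
$$(c_1,\dots,c_N)/(c_1+\dots+c_N)\in\Sigma .$$

**Theorem 3.1.**

(a) *For each family on a separable Hilbert space there is a $G_\delta$ set $G\subseteq\Sigma$ such that an $N$-periodic sequence in $(0,1)$ is strong if and only if its weight lies in $G$.*

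(b) *Every $G_\delta$ set $G\subseteq\Sigma$ arises in this way from a family on $\ell^2$ with $\operatorname{Fix}(T_i)=\{0\}$ for all $i$.*

*Proof.* (a) Let $u(t;w,x)$ solve $\dot u=-\sum_iw_iB_iu$ with $u(0)=x$. Let $G$ be the set of $w$ for which all these solutions converge strongly. By Lemma 2.4(b) and a change of time scale, $G$ describes the strong $N$-periodic sequences.

Since $\|u(t)-p\|$ is nonincreasing for $p\in C$ and $B_iu\in L^2$, a solution converges strongly exactly when $\inf_t d(u(t;w,x),C)=0$; compare [4, Theorem 3.4]. This infimum is upper semicontinuous in $w$, so it vanishes on a $G_\delta$ set. The flow is nonexpansive, so it suffices to test a countable dense set of points $x$. Hence $G$ is a $G_\delta$ set.

(b) The set $\Sigma\setminus G$ is a countable union of compact sets. For a countable direct sum of families with $C=\{0\}$, a weight is strong exactly when it is strong for each summand, by dominated convergence. It therefore suffices to take a compact $Y\subset\Sigma$ and realize $\Sigma\setminus Y$. As in Baillon's example [6], the flow will pass mass from one coordinate to the next. Here the weight decides whether the passages are open. Positive parts, negative parts, and inequalities between vectors are taken coordinatewise, and $\mathbf 1=(1,\dots,1)$.

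*Step 1: the family.* There are $z_k\in[0,2]^N$ such that
$$\|(z_k-w)^+\|\ge1/k\ \text{ for all }k\ge1,\ w\in Y;\qquad z_k\le w\ \text{ infinitely often if }w\in\Sigma\setminus Y. \tag{3.1}$$
Indeed, list each rational point of $[0,1]^N$ infinitely often, and replace the $k$th term by $2\cdot\mathbf 1$ if it violates the first requirement. If $w\in\Sigma\setminus Y$, then $\|(w-w')^+\|$ is bounded away from $0$ for $w'\in Y$. The same holds with a nearby rational $z\le w$ in place of $w$, and this $z$ is replaced only finitely often.

Let $H=\bigoplus_{j\ge1}H_j$, with $H_j=\mathbb R$ for odd $j$ and $H_j=\mathbb R^N$ for even $j$. Put $\omega_j=2^{-j^2}$. For $w\in\overline\Sigma$, define $Q_j:H_j\to H_{j+1}$ by
$$Q_{2k-1}t=\omega_{2k-1}\,t\,(z_k-w),\qquad Q_{2k}x=\omega_{2k}\langle\mathbf 1,x\rangle .$$
With $Q_0=0$, set
$$(S_wx)_j=Q_j^*x_{j+1}-Q_{j-1}x_{j-1},\qquad (Dx)_j=\omega_{j-1}^2x_j,\qquad \mathcal B_wx=S_wx+Dx-x^- .$$
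The operator $S_w$ is skew. Since $\|Q_j\|\le2\sqrt N\omega_j$, we have $\|S_wx\|^2\le16N\langle Dx,x\rangle$. Writing $a=\langle D(x-y),x-y\rangle^{1/2}$ and $b=\|x^--y^-\|$, we obtain
$$\|\mathcal B_wx-\mathcal B_wy\|^2\le(5\sqrt Na+b)^2\le26N(a^2+b^2)\le26N\langle\mathcal B_wx-\mathcal B_wy,x-y\rangle .$$
Let $B_i=\mathcal B_{\mathbf e_i}/(13N)$, where $\mathbf e_i$ is the $i$th vertex of $\overline\Sigma$. Then $B_i$ satisfies (2.1) and vanishes only at $0$. Also $13N\sum_iw_iB_i=\mathcal B_w$ for $w\in\Sigma$. We take $T_i=I-B_i$.

*Step 2: weights outside $Y$ are strong.* Let $w\in\Sigma\setminus Y$ and $\dot u=-\mathcal B_wu$. The function
$$\Phi=\langle Du,u\rangle+\|u^-\|^2=-\tfrac12\tfrac d{dt}\|u\|^2$$
is integrable. Each component $u_j$ is therefore square integrable. It is also Lipschitz, so it tends to $0$.

Take $j=2k-1$ with $z_k\le w$. The entries of $Q_j$ are nonpositive, and hence
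$$\frac12\frac d{dt}\sum_{j'>j}\|u_{j'}\|^2\le\langle Q_ju_j,u_{j+1}\rangle\le\|Q_j\|\big(\|u_j^-\|\|u_{j+1}\|+\|u_j\|\|u_{j+1}^-\|\big)\le\sqrt N\,\Phi .$$
It follows that, for every $s\ge0$,
$$\limsup_{t\to\infty}\|u(t)\|^2\le\sum_{j'>j}\|u_{j'}(s)\|^2+2\sqrt N\int_s^\infty\Phi .$$
By (3.1) we may let $j\to\infty$ and then $s\to\infty$. Thus $u(t)\to0$, and Lemma 2.4(b) applies.

*Step 3: weights in $Y$ are not strong.* Let $w\in Y$. We construct a curve $v\ge0$ of unit vectors in consecutive stages. In stage $j$, only $v_j$ and $v_{j+1}$ can be nonzero. For $j\in\{2k-1,2k\}$, write $\zeta=z_k-w$ and $f=\zeta^+/\|\zeta^+\|$.

For $j=2k-1$, let $v_j=\cos\phi$ and $v_{j+1}=(\sin\phi) f$, where $\phi$ runs from $0$ to $\pi/2$ at speed $\omega_j\|\zeta^+\|$.

For $j=2k$, let $v_j=(f-s\mathbf 1)^+$ and $v_{j+1}=(1-\|v_j\|^2)^{1/2}$, where $s$ increases strictly from $0$ to $f_*=\max_if_i$ with $\dot s=\omega_jv_{j+1}$. Since $v_{j+1}^2\ge sf_*$, this takes time $\int_0^{f_*}ds/(\omega_jv_{j+1})\le2/\omega_j$.

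By (3.1), every stage $j$ lasts at most $2j/\omega_j$. The components $j-1$, $j$, $j+1$ of $\dot v+S_wv$ are
$$\big(\omega_{j-1}(\cos\phi)\mathbf 1,\ 0,\ \omega_j(\cos\phi)\zeta^-\big)\quad\text{and}\quad\big(\omega_{j-1}\langle\zeta,v_j\rangle,\ \omega_jv_{j+1}\mathbf 1_{\{i:f_i\le s\}},\ 0\big)$$
for odd and even $j$, respectively; the first component is absent when $j=1$. They form a vector $\nu\ge0$ whose support is disjoint from that of $v$, with $\|\nu\|\lesssim\omega_{j-1}$. The only other component has index $j+2$ and norm $\lesssim\omega_{j+1}$.

Put $\xi=v-\nu$, so that $\xi^-=\nu$. In stage $j\ge2$ we obtain
$$\|\dot v+\mathcal B_w\xi\|\lesssim\omega_{j+1}+\|S_w\nu\|+\|D\xi\|\lesssim\omega_{j+1}+\omega_{j-2}^2,\qquad \|\xi-v\|+\|B_i\xi\|\lesssim\omega_{j-2}.$$
Since $\sum_j j\omega_j^{-1}(\omega_{j+1}+\omega_{j-2}^2)<\infty$, the curve satisfies (2.5) and its integrability conditions with $c_i=13Nw_i$ and $\xi_i=\xi$. But $\|v(t)\|=1$ and $v(t)\to0$ weakly. By Lemma 2.4(a), the weight $w$ is not strong. ∎

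**Corollary 3.2.** *There is a family of two mappings on $\ell^2$ for which a $2$-periodic sequence is strong exactly when $c_1/c_2$ is irrational. No family of two mappings on a separable Hilbert space has this property with "rational" in place of "irrational".*

*Proof.* The positive irrationals form a $G_\delta$ set. By Baire's theorem, the positive rationals do not. ∎

We turn to nonperiodic changes. Fix $\{g_n\}\subset[0,1]$. For $l\ge0$, let $I_l$ be the set of integers in $[2^l,2^{l+1})$. For $h\in\{1,2,4,\dots,2^l\}$, split $I_l$ into intervals $J$ of length $h$ and put $Z_l(h)=\sum_Jg(J)^2$. Then
$$Z_l(h)\le Z_l(2h)\le2Z_l(h)\quad(h<2^l),\qquad Z_l(1)\le2^l. \tag{3.2}$$
Define
$$h_l=\max\{h\in\{1,2,4,\dots,2^l\}:hZ_l(h)\le2^l\},\qquad E_l=2^l/h_l^2 . \tag{3.3}$$
Note that $E_l\ge2^{-l}$ and $Z_l(h_l)\le2^l/h_l=(2^lE_l)^{1/2}$.

**Lemma 3.3.** *Suppose that $\sum_lE_l<\infty$. Let $c$ be $N$-periodic, $c_n,c_n'\in[1/K,K]$, and $|c_n'-c_n|\le Kg_n$. For all $R,\varepsilon_0>0$ there is an index $m$ with the following property. If a $c'$-orbit $\{x_n\}$ and a $c$-orbit $\{y_n\}$ satisfy $x_m=y_m$ and $d(x_m,C)\le R$, then $\sup_{n\ge m}\|x_n-y_n\|\le\varepsilon_0$.*

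*Proof.* Constants depend only on $N$, $K$, and $R$. For large $l$, write
$$M=2^l,\qquad W_l=I_{l-2}\cup I_{l-1}\cup I_l,\qquad \gamma_l=\max\{E_{l-2},E_{l-1},E_l\}^{1/4}.$$

*Step 1: approximation over one dyadic period.* We claim that for large $l$ there is $m_l\in I_{l-2}$ with the following property. If $\{x_n\}$ is a $c'$-orbit, $\{z_n\}$ is the $c$-orbit with $z_{m_l}=x_{m_l}$, and $\mathcal E_x=\sum_{m_l<n<2M}\|B_nx_n\|^2$, then
$$\|x_n-z_n\|\lesssim\gamma_l\sqrt{\mathcal E_x}\quad(m_l\le n<2M),\qquad\|z_n-z_{n-N}\|\lesssim\sqrt{\mathcal E_x/M}\quad(n\in I_l). \tag{3.4}$$

For $m\in I_{l-2}$, split the integers in $(m,2M)$ into intervals $P$ beginning at $m+j^2$, $j\ge1$, and merge the last two. Then $|P|\le12\sqrt M$, and $|P|^2\asymp n-m$ for $n\in P$. Put $\Theta(m)=\sum_Pg(P)^2/|P|$. For fixed $n$, the average over $m\in I_{l-2}$ of $(n-m)^{-1/2}\mathbf 1_{\{m<n\}}$ is $\lesssim M^{-1/2}$. So the average of $\Theta(m)$ is
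$$\lesssim M^{-1/2}\sum_{n,k\in W_l,\ |n-k|\le12\sqrt M}g_ng_k\ \le\ 3M^{-1/2}\sum_{j=l-2}^lZ_j(h_j)\ \lesssim\ \gamma_l^2 .$$
The middle inequality holds because $h_j\ge12\sqrt M$ for these $j$ when $l$ is large. Choose $m_l$ with $\Theta(m_l)\lesssim\gamma_l^2$.

Write $f_n=B_nz_n$ and $\mathcal E_z=\sum_{m_l<n<2M}\|f_n\|^2$. A residue class modulo $N$ that meets $P$ has at least $|P|/(2N)$ elements in $P$. Comparing each $f_n$ with the term of least norm in its class gives
$$|P|\max_{n\in P}\|f_n\|^2\lesssim\sum_{n\in P}\|f_n\|^2+|P|^2\sum_{n,\,n-N\in P}\|f_n-f_{n-N}\|^2 .$$
By Lemma 2.2(b), the sum of these quantities over $P$ is $\lesssim\mathcal E_z$. The Cauchy–Schwarz inequality yields
$$X:=\sum_{m_l<n<2M}g_n\|f_n\|\lesssim\gamma_l\sqrt{\mathcal E_z}.$$
Summing (2.4) for the pair $x,z$ gives $\max\|x_n-z_n\|\le2KX$ and $\sum\|B_nx_n-f_n\|^2\lesssim X^2$ on the same range. Thus $\mathcal E_z\lesssim\mathcal E_x+\gamma_l^2\mathcal E_z$, and so $\mathcal E_z\lesssim\mathcal E_x$ for large $l$. Together with Lemma 2.2(b), this proves (3.4).

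*Step 2: the setting for the global estimate.* The errors in (3.4) need not be summable in $l$, so we estimate the growth of the squared distance. Let $\varepsilon$ be a small power of $1/2$, and take $L$ large, with $\sum_{l\ge L-2}E_l\le\varepsilon^2$. Then $\gamma_l\le\sqrt\varepsilon$ for $l\ge L$. Set $m=m_L$. Let $x,y$ be as in the statement, and let $e_n,b_n,s_n$ be as in Lemma 2.2. For $l>L$, put
$$\delta_l^2=\sum_{n\in W_l}\big(\|B_nx_n\|^2+\|b_n\|^2\big).$$
By Lemma 2.2(a), $\sum_{l>L}\delta_l^2\lesssim1$.

Fix $l>L$. Take $z$ from Step 1 and put
$$\tilde e_n=z_n-y_n,\qquad\sigma=\delta_l/\sqrt M,\qquad\rho=\gamma_l\delta_l,\qquad h=\varepsilon h_l .$$
Let $q$ be the power of $2$ in $[M^{1/4},2M^{1/4})$. For large $L$ we have $N\le q\le h$. Since $E_l\ge1/M$, we also have $\sigma q\le2\rho\lesssim1$. By (3.4) and Lemma 2.2, for $n\in I_l$,
$$\|\tilde e_n\|\le2R,\qquad\|e_n-\tilde e_n\|\lesssim\rho,\qquad\|y_n-y_{n-N}\|+\|\tilde e_n-\tilde e_{n-N}\|\lesssim\sigma, \tag{3.5}$$
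and
$$\sum_{n\in I_l}\|b_n-b_{n-N}\|^2\lesssim\sigma^2. \tag{3.6}$$
Let $n,k\in I_l$ satisfy $n\equiv k\pmod N$ and $|n-k|\le2q$. Expanding $\langle B_nx_n-B_ny_k,x_n-y_k\rangle\ge0$ and using (3.5), we obtain
$$\langle b_k-b_n,e_n\rangle\le s_n+C_0\big(\sigma q\sqrt{s_n}+\rho\|b_k-b_n\|\big). \tag{3.7}$$

*Step 3: the growth in one iteration.* Split $I_l$ into intervals $J$ of length $h$, and split each $J$ into cells $Q$ of length $q$. Put $a_n=s_n+\|b_n\|^2$. In each cell and each residue class modulo $N$, mark an index $k$ that minimizes $a_k$. Then $a_k\lesssim a(Q)/q$. Define
$$\psi_k=\langle b_k,\tilde e_k\rangle,\qquad V(J)=\sum_{n\in J}\|b_n-b_{n-N}\|,$$
$$\Psi(J)=\sqrt{a(J)/h}+a(J)/q+\sigma\sqrt{h\,a(J)}+\rho V(J).$$
If $k,k'$ are marked indices of one class in adjacent cells, then (3.5) and (3.7) give
$$\begin{aligned}\psi_{k'}-\psi_k&=\langle b_{k'}-b_k,e_k\rangle+\langle b_{k'}-b_k,\tilde e_k-e_k\rangle+\langle b_{k'},\tilde e_{k'}-\tilde e_k\rangle\\&\lesssim a_k+\sigma q\big(\sqrt{a_k}+\sqrt{a_{k'}}\big)+\rho\|b_{k'}-b_k\| .\end{aligned}$$
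The same holds with $k$ and $k'$ exchanged. Summed over the $h/q$ cells of $J$, these bounds are $\lesssim\Psi(J)$. Moreover, some cell has $a(Q)\le qa(J)/h$, and its marked indices satisfy $|\psi_k|\lesssim\|b_k\|\lesssim\sqrt{a(J)/h}$. Consequently, every marked $k\in J$ satisfies
$$|\psi_k|+s_k+\sigma q\sqrt{s_k}+\rho\max_{n\in J}\|b_n\|\lesssim\Psi(J). \tag{3.8}$$

Now let $n\in J$, and let $k$ be the marked index of its cell and class. By (3.5), both $e_n$ and $e_k$ are within $C_0\rho$ of $\tilde e_k$.

If $c_n'\ge c_n$, write the right side of (2.4) as
$$-2c_ns_n+2(c_n'-c_n)\big(-s_n-\langle b_n,e_n\rangle\big).$$
By (3.7) and (3.8), the last bracket is $\lesssim\Psi(J)+\sigma q\sqrt{s_n}$. If $c_n'<c_n$, then (3.7) with $n$ and $k$ exchanged, together with (3.8), gives $\langle b_n,e_n\rangle\lesssim\Psi(J)$. In both cases,
$$\|e_n\|^2-\|e_{n-1}\|^2\le-\frac2Ks_n+C_0g_n\big(\Psi(J)+\sigma q\sqrt{s_n}\big). \tag{3.9}$$

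*Step 4: summation.* Put $\Omega=s(I_l)+\delta_l^2\ge a(I_l)$ and $Z=M/h_l=\sqrt{ME_l}$. By (3.2), both $\sum_Jg(J)^2$ and $\sum_{n\in I_l}g_n^2$ are at most $Z$. Also $hZ=\varepsilon M$. Sum (3.9) over $I_l$, using the Cauchy–Schwarz inequality and (3.6). Up to constants, the four terms of $\Psi$ and the last term of (3.9) contribute, in order,
$$\sqrt{Z\Omega/h}=\sqrt{E_l\Omega/\varepsilon}\le\varepsilon^{-3/2}E_l+\sqrt\varepsilon\,\Omega,\qquad \sqrt Z\,\Omega/q\le\gamma_l\Omega,$$
$$\sigma\sqrt{hZ\Omega}\le\sqrt\varepsilon\,\Omega,\qquad\rho\sigma\sqrt{hZ}\le\gamma_l\Omega,\qquad\sigma q\sqrt{Z\Omega}\le2\gamma_l\Omega .$$
For small $\varepsilon$, the negative term in (3.9) absorbs the multiples of $s(I_l)$. Hence
$$\|e_{2M-1}\|^2-\|e_{M-1}\|^2\lesssim\varepsilon^{-3/2}E_l+\sqrt\varepsilon\,\delta_l^2 . \tag{3.10}$$

For $l=L$, the orbit $z$ of Step 1 is $y$ itself, so $\|e_n\|\lesssim\sqrt\varepsilon$ for $m\le n<2^{L+1}$. Summing (3.10) gives $\|e_{2^l-1}\|^2\lesssim\sqrt\varepsilon$ for all $l>L$. For $n\in I_l$ we have $\|\tilde e_n\|\le\|\tilde e_{M-1}\|$, and so (3.4) gives $\|e_n\|\le\|e_{M-1}\|+C_0\rho$. Therefore $\sup_{n\ge m}\|e_n\|\lesssim\varepsilon^{1/4}$, which proves the lemma. ∎

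We can now give the necessary and sufficient condition. Call a partition of the positive integers into consecutive intervals $J_1,J_2,\dots$ *regular* if
$$|J_j|\le|J_{j+1}|\le2|J_j|\ \text{ for all }j,\qquad\sum_j1/|J_j|<\infty .$$

**Theorem 3.4.** *Let $N\ge2$, let $\{\alpha_n\}\subset(0,1)$ be $N$-periodic, and let $\{g_n\}\subset[0,1]$. The following are equivalent.*

(a) *For every family of $N$ mappings on a Hilbert space and every admissible $\{\alpha_n'\}$ with $|\alpha_n'-\alpha_n|\le g_n$, the sequence $\{\alpha_n'\}$ is strong if and only if $\{\alpha_n\}$ is strong.*

(b) *Every regular partition satisfies*
$$\sum_j\frac1{|J_j|}\Big(\sum_{n\in J_j}g_n\Big)^2<\infty. \tag{3.11}$$

(c) *The numbers in (3.3) satisfy $\sum_lE_l<\infty$.*

*If these conditions fail, there is a family on $\ell^2$ with $C=\{0\}$ for which $\{\alpha_n\}$ is strong and some admissible $\{\alpha_n'\}$ with $|\alpha_n'-\alpha_n|\le g_n$ is not.*

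*Proof.* (c) ⇒ (a). We have $|c_n'-c_n|=|\alpha_n'-\alpha_n|/(\alpha_n\alpha_n')$, and the distance to $C$ is nonincreasing along orbits. By Lemma 3.3, an orbit of either kind eventually stays within any prescribed distance of an orbit of the other kind. Lemma 2.3 gives (a).

(b) ⇒ (c). Suppose that $\sum E_l=\infty$. Put $t_l=1/(E_0+\dots+E_l)$, which is at most $1$ because $E_0=1$. By the Abel–Dini theorem, $\sum t_lE_l=\infty$ and $\sum t_l^2E_l<\infty$.

Let $k_l$ be the largest power of $2$ not exceeding $\min\{2^l,h_l/t_l\}$. Then $k_l\ge h_l$ and $\sum2^l/k_l^2<\infty$. If $h_l<2^l$, the maximality of $h_l$ and (3.2) give $Z_l(h_l)>h_lE_l/4$, and hence $Z_l(k_l)/k_l\ge t_lE_l/4$. For the other $l$ we have $E_l=2^{-l}$. Thus $\sum Z_l(k_l)/k_l=\infty$.

Set $k_l'=\min_{j\ge0}k_j2^{\max\{l-j,0\}}$. Then $k_l'\le k_l$, $k_l'\le k_{l+1}'\le2k_l'$, and
$$\sum_l2^l/(k_l')^2\le3\sum_j2^j/k_j^2<\infty .$$
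Splitting each $I_l$ into intervals of length $k_l'$ therefore gives a regular partition. It violates (3.11), because $Z_l(h)/h$ is nonincreasing in $h$.

(a) ⇒ (b). Let a regular partition violate (3.11). We construct the family described in the last assertion.

*Step 1: the parameters.* Fix an integer $P\ge3/\min_nc_n$. There are $i\in\{1,\dots,N\}$ and a parity such that $\sum G_j^2/|J_j|=\infty$, where $j$ runs over that parity and
$$G_j=\frac1{Pc_i}\sum_{n\in J_j,\ n\equiv i\ (\mathrm{mod}\ N)}g_n\le|J_j| .$$
Split the indices of that parity into consecutive finite groups $\mathcal G_1,\mathcal G_2,\dots$ with $\Gamma_m:=\sum_{j\in\mathcal G_m}G_j^2/|J_j|\ge2^m$. Put $\theta_j=\pi G_j/(2|J_j|\Gamma_m)$ for $j\in\mathcal G_m$, and $\theta_j=0$ for all other $j\ge0$. Then
$$0\le\theta_j\le1,\qquad\sum_{j\in\mathcal G_m}\theta_jG_j=\frac\pi2,\qquad\sum_j\theta_j^2|J_j|<\infty. \tag{3.12}$$
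Let $c_n'=c_n+g_n$ if $n\equiv i\pmod N$ and $n\in J_j$ with $j$ of the chosen parity. Otherwise let $c_n'=c_n$. Then $\alpha_n'=1/(1+c_n')$ is admissible and $|\alpha_n'-\alpha_n|\le g_n$.

For $k\ge0$, define $j(k)$ by $kN+i\in J_{j(k)}$, and put
$$d_k=\frac{c'_{kN+i}-c_i}{Pc_i}\in[0,1],\qquad\phi_k=d_k\theta_{j(k)},\qquad\hat\theta_k=\max_{|j-j(k)|\le1}\theta_j .$$
By regularity and (3.12), $\sum\phi_k^2\le\sum\hat\theta_k^2<\infty$.

Let $\{\mathbf e_m\}$ be the standard basis of $\ell^2$, and let $q_0=\mathbf e_1$. If $j(k)\in\mathcal G_m$, obtain $q_{k+1}$ by rotating $q_k$ through the angle $\phi_k$ from $\mathbf e_m$ toward $\mathbf e_{m+1}$. If $j(k)$ lies in no group, put $q_{k+1}=q_k$. By (3.12), these unit vectors move along the quarter circles joining $\mathbf e_1,\mathbf e_2,\dots$ in turn. Their coordinates $q_{k,m}$ are nonnegative, and each coordinate is nonzero for only finitely many $k$. Choose $\varepsilon_m\in(0,1)$ with $\sum_{k,m}\varepsilon_mq_{k,m}<\infty$.

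*Step 2: the family.* As in [5, 10], we prescribe an orbit that slows down along a curve of unit vectors, and then extend the map. Let $\tau(0)=0$ and $\tau(n)-\tau(n-1)=1/|J_j|$ for $n\in J_j$. Let $\chi$ be the symmetric tent function supported on $[-1,0]$ with norm $1$ in $L^2(\mathbb R)$. Put $\chi_k=\chi(\cdot-\tau(kN+i))$. Then $\chi_k$ is supported in $[j(k)-2,j(k)]$, and
$$\sum_k\|\chi_{k+1}-\chi_k\|^2\le N\|\chi'\|^2\sum_j1/|J_j|<\infty. \tag{3.13}$$

The sequence $\tau$ is increasing and concave, and $\langle\chi(\cdot-s),\chi\rangle$ is nonincreasing in $|s|$. Thus $\langle\chi_{k+P},\chi_{k'+P}\rangle\ge\langle\chi_k,\chi_{k'}\rangle$. It follows that the map $t\chi_k\mapsto t\chi_{k+P}$, for $t\ge0$ and $k\ge0$, is nonexpansive. By Proposition 2.1, it extends to a nonexpansive map $U$ on $L^2(\mathbb R)$ with $U0=0$.

Let $H=L^2(\mathbb R;\ell^2)$, which is isometric to $\ell^2$. Write its elements as $x=(x_m)_{m\ge1}$ with $x_m\in L^2(\mathbb R)$. Define
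$$(Sx)(s)=\theta_j\big(x_m(s)\mathbf e_{m+1}-x_{m+1}(s)\mathbf e_m\big)\qquad\text{for }s\in[j-2,j),\ j\in\mathcal G_m,$$
and $(Sx)(s)=0$ elsewhere. These intervals are disjoint because the indices have the same parity. The operator $S$ is skew, $\|S\|\le1$, and $D=S^*S$ multiplies each component $x_m$ by a nonnegative function. Fix $i'\in\{1,\dots,N\}\setminus\{i\}$ and put
$$(Wx)_m=x_m-(1-\varepsilon_m)Ux_m,\qquad B_i=\frac{D-S}{Pc_i},\qquad B_{i'}=\frac{D+S+W}{Pc_{i'}} .$$
Let all the other operators $B_j$ be zero.

The operator $W$ satisfies (2.1). Also $\langle(D\pm S)x,x\rangle=\|Sx\|^2$ and $\|(D\pm S)x\|\le2\|Sx\|$. Hence both numerators are $\frac16$-inverse-strongly monotone. By the choice of $P$, every $B_j$ satisfies (2.1), so the maps $T_j=I-B_j$ form a family with $0\in C$.

The operator $\sum_jc_jB_j=(2D+W)/P$ acts on each component separately, and it is $(\varepsilon_m/P)$-strongly monotone on the $m$th component. Every component of its flow therefore decreases in norm to $0$. By dominated convergence, the flow converges strongly to $0$. Thus $C=\{0\}$, and $c$ is strong by Lemma 2.4(b).

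*Step 3: $c'$ is not strong.* Put
$$\bar\chi_k=\frac1P\sum_{j=0}^{P-1}\chi_{k+j},\qquad u_k=\chi_kq_k,\qquad v_k=\bar\chi_kq_k .$$
Then
$$v_{k+1}-v_k=\frac1P(\chi_{k+P}-\chi_k)q_k+\bar\chi_{k+1}(q_{k+1}-q_k).$$
Since $q_k\ge0$, the first term differs from $-Wu_k/P$ by at most $\sum_m\varepsilon_mq_{k,m}$. Since $\chi_k$ is supported in $[j(k)-2,j(k)]$, the second differs from $d_kSu_k$ by at most $\phi_k^2+\phi_k\|\bar\chi_{k+1}-\chi_k\|$. The same support property gives $\|Su_k\|\le\hat\theta_k$ and $\|Du_k\|\le\hat\theta_k^2$. Now
$$\sum_{j=1}^Nc'_{kN+j}B_j=\frac{2D+W}P+d_k(D-S),$$
so these estimates and (3.13) show that
$$\sum_k\Big\|v_{k+1}-v_k+\sum_{j=1}^Nc'_{kN+j}B_ju_k\Big\|<\infty .$$
They also show that $B_ju_k$, $u_k-v_k$, and $v_{k+1}-v_k$ are square summable in $k$.

Interpolate $v(k)=v_k$ linearly and put $\xi_j=u_k$ on $[k,k+1)$ for all $j$. This curve satisfies (2.5) and its integrability conditions for $c'$. However, $\|u_k\|=1$ and $u_k\to0$ weakly, so $v_k$ does not converge strongly. By Lemma 2.4(a), $c'$ is not strong. ∎

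**Corollary 3.5.** *In the setting of Theorem 3.4, the following hold.*

(i) *If $\{g_n\}$ is nonincreasing, property* (a) *holds if and only if $\sum g_n^2<\infty$.*

(ii) *If $g$ is the indicator of $\{\lfloor k^p\rfloor:k\ge1\}$, where $p\ge1$, property* (a) *holds if and only if $p>2$.*

(iii) *If $g$ is the indicator of $\bigcup_l[2^l,2^l+r_l)$, with integers $1\le r_l\le2^l$, property* (a) *holds if and only if $\sum_lr_l^4/2^l<\infty$.*

*Proof.* (i) Square summability implies (3.11) by the Cauchy–Schwarz inequality. Conversely, the partition $\{I_l\}$ is regular and $g(I_l)^2/2^l\ge2^lg_{2^{l+1}}^2$. Apply the condensation test.

(ii) If $p\le2$, then $g(I_l)^2\gtrsim2^l$ for large $l$, and (3.11) fails. If $p>2$, the set has $O(2^{l/p})$ points in $I_l$, at mutual distances $\gtrsim2^{l(1-1/p)}$. Hence $h_l\gtrsim2^{l(1-1/p)}$ and $E_l\lesssim2^{-l(1-2/p)}$.

(iii) We have $\min\{h,r_l\}^2\le Z_l(h)\le r_l^2$. If $r_l^4\le2^l$, this gives $h_l\asymp2^l/r_l^2$, so $E_l\asymp r_l^4/2^l$. If $r_l^4>2^l$, it gives $h_l<2^{l/2}$, so $E_l>1$. ∎

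**Remark 3.6.** In both constructions $C=\{0\}$, so $\mathrm{VI}(C,A)=\{0\}$ for every $A$. For these families, a parameter sequence is strong exactly when the criterion of [4, Theorem 3.4] holds for every $x_0$. For a general family, our results concern strong convergence to a point of $C$, which need not solve the variational inequality.
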